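\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Gate}{\mathrm{Gate}}
\newcommand{\Lp}{\mathcal{L}_p}
\newcommand{\As}{\mathcal{A}^{\alpha}_s}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Characterizations of approximation rates in Lebesgue spaces for soft-max gated mixture of experts models with univariate input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which targets soft-max gated mixture of experts (MoE) models approximate at a given algebraic rate in the number $K$ of experts, for inputs in $[0,1]$ and $\Lp$ norms with $1\le p<\infty$. When the parameters are unrestricted, they are exactly the targets that free-knot splines of sufficiently high degree approximate at that rate. For mean functions, this gives a characterization by Besov spaces. For conditional densities, with arbitrary densities as experts, the equivalence holds for rates $K^{-\alpha}$ with $\alpha<1$. If the target is bounded above and away from zero, it holds for every $\alpha$ when errors are measured uniformly in the output, and it gives the exact exponent in the usual Lebesgue norm. The Besov condition remains necessary in every input dimension. The main tool is a Bernstein inequality whose constant is independent of the gate and expert parameters.
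\end{abstract}

\section{Introduction}

A soft-max gated mixture of experts (MoE) model (Jacobs et al., 1991) approximates a conditional probability density function (PDF) $f(y|x)$ by $\sum_{k=1}^K\Gate_k(x)\,\mathrm{Expert}_k(y)$. For an input $x\in[0,1]$, the gates are
\[
\Gate_k(x)=\frac{\exp(a_k+b_kx)}{Q(x)},\qquad Q(x)=\sum_{l=1}^K\exp(a_l+b_lx),
\]
where $a_k,b_k\in\mathbb R$. For multivariate inputs, $b_kx$ is an inner product.

Nguyen et al.\ (2021) proved that these models approximate every continuous conditional PDF on a compact domain in $\Lp$ norm, and closed by pointing to the dependence of the error on $K$. Upper bounds under smoothness assumptions, for these and related models, appear in Zeevi et al.\ (1998), Jiang and Tanner (1999), Norets (2010), Mendes and Jiang (2012), Norets and Pati (2017), and He et al.\ (2026). Such results give sufficient conditions for a rate. We seek conditions on an individual target that are both necessary and sufficient.

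To treat mean functions and conditional PDFs together, let $(V,|\cdot|)$ be a real Banach space. Fix $p\in[1,\infty)$ and write $\|f\|_p=(\int_0^1|f(x)|^p\,dx)^{1/p}$ for $f\in\Lp([0,1];V)$. Mean functions correspond to $V=\mathbb R$. A conditional PDF with output domain $\mathbb Y$ is the map $x\mapsto f(\cdot|x)$, and $V=\Lp(\mathbb Y)$ gives the norm of Nguyen et al.\ (2021).

Let $\Pi_r$ be the $V$-valued polynomials of degree less than $r$, and define
\[
\mathcal M_K^r=\Bigl\{\sum_{k=1}^K\Gate_k\,q_k\ \Big|\ a_k,b_k\in\mathbb R,\ q_k\in\Pi_r\Bigr\}.
\]
Thus $r=1$ gives experts that do not depend on the input, and $r=2$ gives the mean functions of mixtures of linear experts. Let $\mathcal S_K^r$ be the free-knot splines: the functions that agree with an element of $\Pi_r$ on each of at most $K$ intervals that partition $[0,1]$. No continuity is required. We compare
\[
E_K^r(f)=\inf_{m\in\mathcal M_K^r}\|f-m\|_p
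\qquad\text{and}\qquad
\sigma_K^r(f)=\inf_{S\in\mathcal S_K^r}\|f-S\|_p .
\]
For $\alpha>0$ and $s\in(0,\infty]$, a nonincreasing sequence $(u_K)$ belongs to $\As$ if $(2^{\nu\alpha}u_{2^\nu})_{\nu\ge0}\in\ell_s$. For $s=\infty$, this means that $u_K=O(K^{-\alpha})$.

The closest earlier results are the inverse theorems for free-knot splines (Petrushev, 1988; DeVore and Popov, 1988) and for rational functions (Peller, 1980; Pekarskii, 1986). They do not cover MoE models. Even with integer slopes, an element of $\mathcal M_K^1$ is a rational function of $e^x$ whose degree is not bounded in terms of $K$. Moreover, writing a difference of two such models over a common denominator produces $K^2$ terms, which obstructs the usual telescoping argument. Borwein and Erd\'elyi (1996) bound the derivative of an exponential sum by its uniform norm and its number of terms. We need local estimates of all orders, relative to an arbitrary denominator $Q$. We know of no earlier inverse theorem for MoE models.

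Section 2 states the main results and Section 3 the lemmas on which they rest. Sections 4 and 5 contain the respective proofs, and Section 6 discusses the scope of the results.

\section{Main results}

Our central result is an inequality of Bernstein type.

\begin{thm}\label{t1}
Let $p\in[1,\infty)$, $r\in\mathbb N$ and $0<\beta<r$. There is a constant $C=C(p,r,\beta)$ such that, for every Banach space $V$, every $m\in\mathcal M_K^r$ and all $n\ge K\ge1$,
\[
\sigma_n^r(m)\le C\,(K/n)^{\beta}\,\sigma_K^r(m).
\]
\end{thm}

The slopes may be arbitrarily large or arbitrarily close together, and the experts may cancel to any order. This uniformity gives the following characterization.

\begin{thm}\label{t2}
Let $p\in[1,\infty)$, $1\le r_0\le r$, $0<\alpha<r$ and $s\in(0,\infty]$. For every $f\in\Lp([0,1];V)$,
\[
(E_K^{r_0}(f))\in\As\quad\Longleftrightarrow\quad(\sigma_K^r(f))\in\As .
\]
\end{thm}

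The experts in Theorem \ref{t2} need not be PDFs. To impose this constraint, let $\mathbb Y$ be a compact subset of $\mathbb R^q$ with Lebesgue measure, or a finite set with counting measure. Let $E_K^+(f)$ be the error of best approximation by those elements of $\mathcal M_K^1$ whose experts are PDFs on $\mathbb Y$.

\begin{thm}\label{t3}
Let $p\in[1,\infty)$, $0<\alpha<r$ and $s\in(0,\infty]$, and let $f\in\Lp([0,1];V)$ be a conditional PDF.
\begin{itemize}
\item[(a)] If $V=\Lp(\mathbb Y)$ and $\alpha<1$, then $(E_K^+(f))\in\As$ if and only if $(\sigma_K^1(f))\in\As$.
\item[(b)] If $V=\mathcal L_\infty(\mathbb Y)$ and $1/\kappa\le f\le\kappa$ for some $\kappa$, then $(E_K^+(f))\in\As$ if and only if $(\sigma_K^r(f))\in\As$.
\item[(c)] If $V=\Lp(\mathbb Y)$ and $1/\kappa\le f\le\kappa$ for some $\kappa$, then $E_K^+(f)=O(K^{-\alpha'})$ for all $\alpha'<\alpha$ if and only if $\sigma_K^r(f)=O(K^{-\alpha'})$ for all $\alpha'<\alpha$.
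\end{itemize}
\end{thm}

Put $1/\tau=\alpha+1/p$ and fix $r>\alpha$. The Besov space $\mathcal B^\alpha=B^\alpha_{\tau,\tau}$ consists of the real $F\in\Lp([0,1])$ for which
\[
|F|_{\mathcal B^\alpha}^\tau=\int_0^{1/r}u^{-\alpha\tau-1}\int_0^{1-ru}|\Delta_u^rF(x)|^\tau\,dx\,du<\infty,
\]
where $\Delta_u^r$ is the $r$th difference with step $u$.

\begin{cor}\label{c1}
Let $p\in[1,\infty)$ and $\alpha>0$.
\begin{itemize}
\item[(a)] For real $F\in\Lp([0,1])$ and any $r_0\in\mathbb N$, we have $(E_K^{r_0}(F))\in\mathcal A_\tau^\alpha$ if and only if $F\in\mathcal B^\alpha$.
\item[(b)] Let $g_1,\dots,g_J$ be linearly independent members of a location-scale family of bounded PDFs on $\mathbb R^q$. Let $f(y|x)=\sum_jF_j(x)g_j(y)$, where the $F_j$ are measurable, $\sum_jF_j=1$ and $F_j\ge1/\kappa>0$. The errors of best approximation of $f$ in $\Lp([0,1]\times\mathbb R^q)$, by MoE models with $K$ experts from that family, belong to $\mathcal A_\tau^\alpha$ if and only if every $F_j$ belongs to $\mathcal B^\alpha$.
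\end{itemize}
\end{cor}

The necessary condition extends to all input dimensions. In particular, it applies to the whole soft-max gated class of Nguyen et al.\ (2021).

\begin{cor}\label{c2}
Let $p\in[1,\infty)$, let $\mathbb Y$ be compact, and let $f\in\Lp([0,1]^d\times\mathbb Y)$. Suppose that its errors of best $\Lp$ approximation, by soft-max gated models with $K$ experts in $\Lp(\mathbb Y)$, belong to $\mathcal A_\tau^\alpha$. Then, for each $i\le d$, the quantity $|f|_{\mathcal B^\alpha}^\tau$, computed in the variable $x_i$, is integrable over the remaining variables.
\end{cor}

\section{Technical lemmas}

Fix $p$, $r$, an auxiliary integer $A\ge1$, and a vector of $K$ gates. The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, may depend on $p$, $r$ and $A$. They never depend on $K$, $V$ or the parameters of the model.

We use three elementary facts. First, if $G$ is a positive combination of real exponentials and $u>0$, then
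\begin{equation}\label{pos}
|G^{(l)}(t)|\le l!\,u^{-l}\,[G(t-u)+G(t+u)],
\end{equation}
because $|b|^l\le l!\,u^{-l}e^{|b|u}$. Second, if a real function satisfies $F^{(r)}\ge a\ge0$ on an interval $I$, then
\begin{equation}\label{low}
\inf_{q\in\Pi_r}\|F-q\|_{\Lp(I)}\gtrsim a|I|^{r+1/p},
\end{equation}
as one sees from $r$th differences with step $|I|/(2r)$. Third, Jackson's theorem holds for $V$-valued functions, since it is realized by linear operators.

The first lemma attaches a length scale $h(x)$ to the gates. It uses the construction behind the entropic barrier of Bubeck and Eldan (2019).

\begin{lem}\label{l1}
There is a smooth function $\Psi$ on $(0,1)$, with $\Psi''>0$, such that $h=(\Psi'')^{-1/2}$ is $L$-Lipschitz for a constant $L=L(p)\ge1$, tends to zero at $0$ and $1$, and satisfies
\begin{equation}\label{weight}
e^{\Psi}\asymp Q\,h^{-1/p}.
\end{equation}
Further, define $\rho(s,t)=100L\,|\int_s^tdu/h(u)|$ and
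\[
B(t,s)=\Psi(t)-\Psi(s)-\Psi'(s)(t-s),\qquad
\Gamma(s,t)=\Psi(s)+\Psi(t)-2\Psi\Bigl(\frac{s+t}2\Bigr).
\]
Then $\rho(s,t)\lesssim1+\Gamma(s,t)$ and
\begin{equation}\label{geom}
\rho(s,t)+\frac{|t-s|}{h(s)}+\frac{h(t)}{h(s)}+h(t)|\Psi'(t)-\Psi'(s)|\lesssim1+B(t,s).
\end{equation}
\end{lem}

We can therefore fix $\varepsilon=\varepsilon(p)>0$ with
\begin{equation}\label{eps}
8\varepsilon\rho(s,t)\le C+\min\{B(t,s),\Gamma(s,t)\}.
\end{equation}
Since $h(x)\le L\min(x,1-x)$, both ends of $(0,1)$ are at infinite $\rho$-distance, and $\Psi'$ maps $(0,1)$ onto $\mathbb R$. Choose increasing points $(x_j)_{j\in\mathbb Z}$ with $\rho(x_j,x_{j+1})=1$, and write
\[
I_j=[x_j,x_{j+1}],\quad I_j^*=[x_j,x_{j+2}],\quad h_j=h(x_j),\quad\lambda_j=\Psi'(x_j).
\]
On $I_j$, the function $h$ varies by a factor of at most $e^{1/100}$. Hence $|I_j|\asymp h_j$ and $\lambda_{j+1}-\lambda_j\asymp1/h_j$, and $B(t,s)$ is bounded when $\rho(s,t)$ is bounded.

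Let $\mathcal P(V)$ be the space of sums $\sum_kq_k(t)e^{b_kt}$ with $q_k\in\Pi_r$. For $x\in(0,1)$, define
\[
\|P\|_{(x)}=\sup_{0<t<1}|P(t)|\,e^{-\Psi(t)-\varepsilon\rho(x,t)} .
\]
The next lemma is the main step. It distributes $O(K)$ degrees of freedom among the intervals $I_j$, simultaneously for all elements of $\mathcal P(V)$.

\begin{lem}\label{l2}
There are numbers $\nu_j\ge0$, with $\sum_{j\in\mathbb Z}\nu_j\lesssim K$, such that the following holds. Let $P\in\mathcal P(V)$ satisfy $\|P\|_{(x_j)}\le1$, and put $P_j(t)=P(t)e^{-\Psi(x_j)-\lambda_j(t-x_j)}$.
\begin{itemize}
\item[(a)] If $\nu_j<1$, then $|P_j|\lesssim\nu_j$ on $I_j^*$.
\item[(b)] For each integer $D\ge C(1+\nu_j)$, there is a polynomial $q$ of degree at most $D$ with $|P_j-q|\lesssim D^{-A}$ on $I_j^*$.
\end{itemize}
\end{lem}

The third lemma converts polynomials of high degree into splines. Its proof, like the selection of peaks in Section 4.1, uses the maximal function idea of Peetre (1975).

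\begin{lem}\label{l3}
Let $q$ be a $V$-valued polynomial of degree at most $D\in\mathbb N$ on an interval $I$. Let $S$ be a spline on $I$ with $n$ pieces from $\Pi_r$. For each $M\ge1$, there is a spline $S'$ with at most $CM(D+n)$ pieces from $\Pi_r$ such that
\[
\|q-S'\|_{\Lp(I)}\lesssim M^{-r}\|q-S\|_{\Lp(I)}.
\]
\end{lem}

The last lemma supplies the direct estimates. Part (b) is the gating construction of Jiang and Tanner (1999), as used by Nguyen et al.\ (2021).

\begin{lem}\label{l4}
(a) Let $q\in\Pi_r$ satisfy $|q-q(u)|\le a$ on an interval $I$ with left endpoint $u$. For $N\ge r$ and $\eta\in(0,1]$, there is an $m\in\mathcal M_N^1$, with experts $c_k$, such that
\[
|c_k-q(u)|\le C_Na\eta^{1-r},\qquad\sup_I|q-m|\le C_Na\eta^{N+1-r}.
\]
In particular, if $a\le1$, then $rA$ experts with $|c_k-q(u)|\lesssim a^{1/r}$ achieve an error $\lesssim a^A$.

(b) Suppose that a function agrees with an element of $\mathcal M^1_{K_i}$ on the $i$th interval of a finite partition of $[0,1]$. Then it is an $\Lp$ limit of elements of $\mathcal M^1_{\sum K_i}$ with the same experts.
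\end{lem}

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{t1}}

We may assume that $m\notin\Pi_r$. Fix $S\in\mathcal S_K^r$ and $A>3r+3$. We first approximate $m$ by piecewise polynomials of controlled total degree, with an error that is a small multiple of $\|m-S\|_p$. We then apply Lemma \ref{l3}.

\emph{Step 1: local polynomials.} Put
\[
e_j=h_j^{1/p}\inf_{q\in\Pi_r}\sup_{I_j^*}|m-q|,\qquad W_j=\max_ie_i\,e^{-\varepsilon|i-j|},
\]
and choose $\pi_j\in\Pi_r$ within a factor of two of the infimum. Since $m$ is analytic and bounded, $e_j>0$, and $e_j\to0$ as $|j|\to\infty$. Thus the maximum exists, and $W_i\le e^{\varepsilon|i-j|}W_j$.

Call $j$ a \emph{peak} if $e_j=W_j$. Any index that attains the maximum in $W_i$ is a peak. Hence every $i$ has a peak $j(i)$ with
\begin{equation}\label{peak}
W_i=e_{j(i)}\,e^{-\varepsilon|i-j(i)|}.
\end{equation}

\emph{Step 2: two auxiliary approximations.} Define $\iota(k)$ by $\lambda_{\iota(k)}\le b_k<\lambda_{\iota(k)+1}$, and put $T_i=\sum_{k:\iota(k)>i}\Gate_k$. Each $T_i$ is nondecreasing in $t$. The least integer $i^*(t)$ with $T_{i^*(t)}(t)\le1/2$ is therefore nondecreasing, and it takes values among the $\iota(k)$. Set
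\[
\tilde m=\sum_k\Gate_k\,\pi_{\iota(k)}\in\mathcal M_K^r,\qquad
\tilde S(t)=\pi_{i^*(t)}(t),\quad\text{so that }\tilde S\in\mathcal S_K^r .
\]
Fix $j$. With $\chi_i=T_i$ for $i\ge j$ and $\chi_i=T_i-1$ for $i<j$, we have
\begin{equation}\label{tele}
\tilde m-\pi_j=\sum_i\chi_i\,(\pi_{i+1}-\pi_i).
\end{equation}
Let $I'=[x_{j-1},x_{j+3}]$ and $B_i=\min_{t\in I'}B(t,x_{i+1})$. We claim that, on $I'$,
\begin{equation}\label{tails}
|\chi_i|\lesssim(h_i/h_j)^{1/p}e^{-B_i},\qquad
|\pi_{i+1}-\pi_i|\lesssim W_ih_i^{-1/p}(1+B_i)^r .
\end{equation}
Write $y=x_{i+1}$, so that $\Gate_k(t)=\Gate_k(y)e^{b_k(t-y)}Q(y)/Q(t)$. If $|i-j|\ge2$, every $k$ that contributes to $|\chi_i|$ satisfies $b_k(t-y)\le\lambda_{i+1}(t-y)$ on $I'$. The first bound then follows from \eqref{weight}, and it is trivial when $|i-j|\le1$. For the second, note that $|\pi_{i+1}-\pi_i|\lesssim W_ih_i^{-1/p}$ on $I_{i+1}$, and that $|t-y|\lesssim h_i(1+B_i)$ on $I'$, by \eqref{geom}.

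Write $[F]_j=\max_{l\le A}h_j^l\sup_{I_j^*}|F^{(l)}|$. The function
\[
Q_j(t)=h_j^{-1/p}Q(t)e^{-\Psi(x_j)-\lambda_j(t-x_j)}
\]
satisfies $Q_j\asymp1$ on $I'$. Applying \eqref{pos} to $Q_j$ and to $|\chi_i|Q_j$ gives $[1/Q_j]_j\lesssim1$ and $[\chi_i]_j\lesssim\sup_{I'}|\chi_i|$. Also $[q]_j\lesssim\sup_{I'}|q|$ for $q\in\Pi_r$. Summing \eqref{tele} by means of \eqref{tails} and \eqref{eps}, we obtain
\begin{equation}\label{aux}
[\tilde m-\pi_j]_j\lesssim W_jh_j^{-1/p}.
\end{equation}
The difference $\tilde S(t)-\pi_j(t)$ is a sum of terms $\pm(\pi_{i+1}-\pi_i)(t)$, over indices with $|\chi_i(t)|\ge1/2$. The same summation thus gives
\begin{equation}\label{hard}
\|m-\tilde S\|_{\Lp(I_j)}\lesssim W_j .
\end{equation}

Let $v_j$ be the sum of the total variations of the gates on $I_j^*$. Each gate is log-concave and hence unimodal, so $\sum_jv_j\le4K$. On $I_j^*$, the quantity $|\chi_i-\chi_i(x_j)|$ is at most $v_j$, and it also obeys the first bound in \eqref{tails}. Taking the geometric mean, and using $h_j/h_i\lesssim1+B_i$, we find
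\[
|\chi_i-\chi_i(x_j)|\lesssim v_j^{1/2}(h_i/h_j)^{1/p}(1+B_i)e^{-B_i/2}.
\]
Replacing each $\chi_i$ in \eqref{tele} by the constant $\chi_i(x_j)$ therefore shows that
\begin{equation}\label{frozen}
\inf_{q\in\Pi_r}\sup_{I_j^*}|\tilde m-q|\lesssim v_j^{1/2}W_jh_j^{-1/p}.
\end{equation}

\emph{Step 3: there are $O(K)$ peaks.} The function $P=(m-\tilde m)Q$ belongs to $\mathcal P(V)$. By \eqref{weight} and \eqref{aux}, $|P|e^{-\Psi}\lesssim W_i$ on each $I_i$. Hence $\|P\|_{(x_j)}\lesssim W_j$ for every $j$. Also, $m-\tilde m=h_j^{-1/p}P_j/Q_j$.

If $\nu_j<1$, then Lemma \ref{l2}(a) and \eqref{frozen} give $e_j\lesssim(\nu_j+v_j^{1/2})W_j$. Every peak thus has $\nu_j+v_j\gtrsim1$, and so there are at most $CK$ peaks.

Next apply Lemma \ref{l2}(b) to $P_j$, and Jackson's theorem to $1/Q_j$ and $\tilde m-\pi_j$. For every $j$ and every $D\ge C(1+\nu_j)$, we obtain a polynomial $q_{j,D}$ of degree at most $D$ with
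\begin{equation}\label{hp}
\sup_{I_j^*}|m-q_{j,D}|\lesssim W_jh_j^{-1/p}D^{-A}.
\end{equation}

\emph{Step 4: the error of $S$ at a peak.} Let $j$ be a peak. Let $n_j$ be the number of pieces of $S$ on $I_j^*$, and put $\epsilon_j=\|m-S\|_{\Lp(I_j^*)}$. Set $D_j=\lceil C_0(n_j+\nu_j)\rceil$, for a large constant $C_0$. By Step 3, the sum of the $D_j$ over all peaks is $\lesssim K$. We claim that
\begin{equation}\label{visible}
e_j\lesssim D_j^{3r+3}\epsilon_j .
\end{equation}

Rescale $I_j^*$ to unit length, and rescale $m$ so that its uniform distance from $\Pi_r$ on that interval is one. Because $j$ is a peak, $q=q_{j,D_j}$ is within $CD_j^{-A}\le1/2$ of $m$. Taylor's formula then gives $\max|q^{(r)}|\ge1/2$. Compose $q$ with a functional of norm one that attains this maximum. By Markov's inequality, the resulting $r$th derivative is at least $1/4$ on an interval of length $\gtrsim D_j^{-2}$. That interval contains one of length $\gtrsim D_j^{-3}$ without knots of $S$. By \eqref{low}, the $\Lp$ distance between $q$ and $S$ is $\gtrsim D_j^{-3r-3}$. Since $A>3r+3$ and $C_0$ is large, the same bound holds for $m$ and $S$. This proves \eqref{visible}.

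\emph{Step 5: construction of the spline.} Let $M\ge1$. For each $i$, with $j=j(i)$, put
\[
z_i=M^{r/A}D_j\,e^{-\varepsilon|i-j|/(2A)},\qquad\text{so that}\qquad\sum_iz_i\lesssim M^{r/A}K .
\]
If $z_i\ge1$, approximate $m$ on $I_i$ by $q_{i,D}$ with $D=\lceil C(z_i+\nu_i)\rceil$. If $z_i<1$, use $\tilde S$. By \eqref{hp} and \eqref{hard}, the $\Lp(I_i)$ error in either case is at most a constant times
\[
W_iz_i^{-A}\lesssim M^{-r}\epsilon_j\,e^{-\varepsilon|i-j|/2},
\]
where we have used \eqref{peak} and \eqref{visible}. The total error is therefore $\lesssim M^{-r}\|m-S\|_p$.

The number of intervals with $z_i\ge1$, the sum of the degrees used on them, and the total number of pieces of $S$ on them are all $\lesssim M^{r/A}K$. Applying Lemma \ref{l3} on each of these intervals yields a spline with at most $CM^{1+r/A}K$ pieces and error $\lesssim M^{-r}\|m-S\|_p$.

Choose $A$ so that also $r/(1+r/A)\ge\beta$, and take the infimum over $S$. This proves the theorem for $n\ge CK$. The case $K\le n<CK$ follows from $\sigma_n^r\le\sigma_K^r$.

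\subsection{Proof of Theorem \ref{t2}}

Lemma \ref{l4}(a), with $N=r$ and $\eta\to0$, and Lemma \ref{l4}(b) give
\[
E_{rK}^{r_0}(f)\le E_{rK}^1(f)\le\sigma_K^r(f).
\]
This proves one implication. For the other, fix $\beta\in(\alpha,r)$. Since $\mathcal M_K^{r_0}\subset\mathcal M_K^r$, Theorem \ref{t1} and the triangle inequality give
\[
\sigma^r_{MK}(f)\le E_K^{r_0}(f)+CM^{-\beta}\bigl[E_K^{r_0}(f)+\sigma_K^r(f)\bigr].
\]
Choose $M=2^k$ with $CM^{\alpha-\beta}\le1/2$. The sequences $u_\nu=2^{\nu\alpha}\sigma^r_{2^\nu}(f)$ and $w_\nu=2^{\nu\alpha}E^{r_0}_{2^\nu}(f)$ then satisfy $u_{\nu+k}\le u_\nu/2+C'w_\nu$. Iteration yields
\begin{equation}\label{inverse}
\|(u_\nu)\|_{\ell_s}\le C(p,r,\alpha,s)\bigl[\|f\|_p+\|(w_\nu)\|_{\ell_s}\bigr].
\end{equation}

\subsection{Proof of Theorem \ref{t3}}

Since $E_K^1\le E_K^+$, necessity in each part follows from Theorem \ref{t2}. We prove sufficiency, and allow constants to depend on $\kappa$ and $\mathbb Y$.

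For (a), the average of $f$ over an interval of inputs is a PDF, and its $\Lp$ error on that interval is at most twice that of any constant. Lemma \ref{l4}(b) thus gives $E_K^+(f)\le2\sigma_K^1(f)$.

For (b) and (c), it suffices to find experts that satisfy $1/(4\kappa)\le c_k\le C$. Indeed, let $Z_k=\int_{\mathbb Y}c_k$. Dividing $m=\sum_k\Gate_kc_k$ by $\sum_k\Gate_kZ_k$ gives the model with intercepts $a_k+\log Z_k$ and PDF experts $c_k/Z_k$. The divisor is bounded below and differs from one by at most $C|m(x)-f(x)|$, so the error grows by at most a constant factor.

We also replace each piece of a spline by the $\mathcal L_2$ projection of $f$, in the variable $x$, onto $\Pi_r$ on that interval. This projection is bounded on $\Lp$ and on $\mathcal L_\infty$. It produces $S_\nu\in\mathcal S_{2^\nu}^r$, bounded uniformly in $\nu$, $x$ and $y$, with $\|f-S_\nu\|_p\lesssim\sigma^r_{2^\nu}(f)+2^{-r\nu}$.

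For (b), fix $N$ and put $S_{-1}=0$. For each $\nu\le N$, divide every piece of $S_\nu-S_{\nu-1}$ into $M_\nu=\lceil2^{(N-\nu)/2}\rceil$ equal parts. The common refinement has $O(2^N)$ intervals. Let $t_\nu(x)$ be the supremum of $|S_\nu-S_{\nu-1}|$ over its piece containing $x$. Then $t_\nu\lesssim1$ and $\|t_\nu\|_p\lesssim\|S_\nu-S_{\nu-1}\|_p$. On an interval $I$ of the refinement, the oscillation $a$ of $S_N$ satisfies $a\lesssim\sum_\nu t_\nu/M_\nu$. By H\"older's inequality,
\[
a^{4r}\lesssim\sum_{\nu\le N}t_\nu^{4r}M_\nu^{-2r}\lesssim\sum_{\nu\le N}2^{-r(N-\nu)}t_\nu .
\]

Fix a small $a_0\le1/(4\kappa)$. If $a\le a_0$, and $S_N\ge1/(2\kappa)$ for almost every $y$ at the left endpoint of $I$, apply Lemma \ref{l4}(a) with $A=4r$. Otherwise, use the single expert $1/\kappa$. In this second case, either $a>a_0$ or $|f-S_N|\ge1/(4\kappa)$ on $I$. In both cases, the experts obey the required bounds and the pointwise error is $\lesssim|f-S_N|+a^{4r}$. Lemma \ref{l4}(b) now gives
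\[
E^+_{C2^N}(f)\lesssim\sum_{\nu=0}^N2^{-r(N-\nu)}\bigl[\sigma^r_{2^\nu}(f)+2^{-r\nu}\bigr].
\]
Since $\alpha<r$, this proves (b).

For (c), consider a piece $I$ of $S_N$, and a value of $y$ for which the polynomial $S_N(\cdot,y)$ falls below $1/(2\kappa)$ somewhere on $I$. Being bounded and of degree less than $r$, it is below $3/(4\kappa)$ on a fixed fraction of $I$. Replacing it by $1/\kappa$ thus increases its $\Lp(I)$ error by at most a constant factor. We may therefore assume that $S_N\ge1/(2\kappa)$.

Divide each piece into $M$ equal parts, with $M$ large. The oscillation in $\mathcal L_\infty(\mathbb Y)$ on each part is $O(1/M)$. Lemma \ref{l4} then gives, for any $A$,
\[
E^+_{rAM2^N}(f)\lesssim\sigma^r_{2^N}(f)+2^{-rN}+M^{-A}.
\]
Taking $M=\lceil2^{rN/A}\rceil$, with $A$ arbitrarily large, proves (c).

\subsection{Proofs of Corollaries \ref{c1} and \ref{c2}}

We use the theorem of Petrushev (1988) and DeVore and Popov (1988); see also DeVore and Lorentz (1993, Ch.\ 12, Sec.\ 8). It states that, for real $F\in\Lp([0,1])$ and $0<\alpha<r$,
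\begin{equation}\label{besov}
\|F\|_p+|F|_{\mathcal B^\alpha}\asymp\|F\|_p+\bigl\|(2^{\nu\alpha}\sigma^r_{2^\nu}(F))\bigr\|_{\ell_\tau},
\end{equation}
with constants that depend on $p$, $r$ and $\alpha$. Corollary \ref{c1}(a) follows from this and Theorem \ref{t2}.

For necessity in Corollary \ref{c1}(b), apply bounded linear functionals on $\Lp(\mathbb R^q)$ that are dual to $g_1,\dots,g_J$, and use part (a). For sufficiency, apply \eqref{besov} and Theorem \ref{t3}(b) to $(F_1,\dots,F_J)$, with $\mathbb Y=\{1,\dots,J\}$. This yields approximations $\sum_{k,j}\Gate_k\,c_{kj}\,g_j$ with $c_{kj}>0$ and $\sum_jc_{kj}=1$. These are soft-max gated models with $KJ$ experts.

For Corollary \ref{c2}, choose models $m_\nu$ with $2^\nu$ experts such that $(2^{\nu\alpha}\|f-m_\nu\|_{\Lp})\in\ell_\tau$. Fix all variables other than $x_i$. Each $m_\nu$ becomes a real element of $\mathcal M^1_{2^\nu}$. By \eqref{inverse} and \eqref{besov}, on almost every such line,
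\[
|f|^\tau_{\mathcal B^\alpha}\le C\|f\|_p^\tau+C\sum_\nu2^{\nu\alpha\tau}\|f-m_\nu\|_p^\tau .
\]
The right-hand side is integrable over the remaining variables, by H\"older's inequality, since $\tau<p$.

\section{Proofs of lemmas}

\subsection{Proof of Lemma \ref{l1}}

Let $\Lambda(\lambda)=\log\int_0^1e^{\lambda t}Q(t)^{-1}dt$. The PDF $g_\lambda(t)=e^{\lambda t-\Lambda(\lambda)}/Q(t)$ on $[0,1]$ is log-concave. Its mean $x=\Lambda'(\lambda)$ increases from $0$ to $1$, and we write its standard deviation as $\ell(x)$.

Every log-concave PDF on $\mathbb R$ with mean $x$ and standard deviation $\ell$ is $\asymp1/\ell$ on $[x-c\ell,x+c\ell]$, and has third absolute central moment $\lesssim\ell^3$ (Lov\'asz and Vempala, 2007, Sec.\ 5). In particular, $c\ell(x)\le\min(x,1-x)$. The Legendre transform $\Lambda^*(x)=\lambda x-\Lambda(\lambda)$ therefore satisfies
\[
(\Lambda^*)''=\ell^{-2},\qquad|(\Lambda^*)'''|\lesssim\ell^{-3},\qquad e^{\Lambda^*(x)}=Q(x)g_\lambda(x)\asymp Q(x)/\ell(x).
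\]
Applying \eqref{pos} to $1/g_\lambda$ gives $0\le(\log Q)''\lesssim\ell^{-2}$ and $|(\log Q)'''|\lesssim\ell^{-3}$. Set
\[
\Psi=(1-1/p)\log Q+\Lambda^*/p .
\]
Then $h\asymp\ell$, $|h'|=h^3|\Psi'''|/2\lesssim1$, and \eqref{weight} holds.

The remaining inequalities are trivial if $\rho(s,t)\le3$. Otherwise, write
\[
B(t,s)=\int|t-u|\,h(u)^{-2}du,\qquad\Gamma(s,t)=\int\min(|u-s|,|t-u|)\,h(u)^{-2}du,
\]
with integrals over the interval between $s$ and $t$. If $\rho(u,t)\ge1$, then $|t-u|\gtrsim\max\{h(u),h(t)\}$. Restricting the first integral to such $u$ bounds the first and fourth terms of \eqref{geom}. Restricting it to $\rho(s,u)\le1$ bounds the second term, and the third follows from the Lipschitz property. Restricting the second integral to points at $\rho$-distance at least one from both ends gives $\rho\lesssim1+\Gamma$.

\subsection{Proof of Lemma \ref{l2}}

We represent $P$ by a contour integral of the resolvent of $d/dt$. The resolvent is controlled wherever $e^{\zeta t}$ is poorly approximated by $\mathcal P(\mathbb C)$, and a count of real zeros shows that this fails only on a small set. We complexify $V$, and take real parts at the end.

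For $\zeta\in\mathbb C$, define $x(\zeta)$ by $\Psi'(x(\zeta))=\re\zeta$. With $x=x(\zeta)$, put
\[
\phi_\zeta(t)=e^{\Psi(x)+\zeta(t-x)},\qquad\text{so that}\qquad|\phi_\zeta(t)|=e^{\Psi(t)-B(t,x)}.
\]
Call $\zeta$ \emph{bad} if $\|\phi_\zeta-G\|_{(x)}<\eta$ for some $G\in\mathcal P(\mathbb C)$, and \emph{good} otherwise. Here $\eta\in(0,1)$ is a constant chosen in Step 1. Every $b_k$ is bad. \emph{Column} $i$ is the strip $\lambda_i\le\re\zeta\le\lambda_{i+1}$, and it is \emph{active} if it contains a bad point. On $[x_i,x_{i+1})$, let $w$ be the supremum of $|\im\zeta|$ over the bad points of column $i$, or zero if there are none.

\emph{Step 1: counting.} We show that
\begin{equation}\label{count}
\#\{\text{active columns}\}+\int_0^1w(t)\,dt\lesssim K .
\end{equation}
Take finitely many active columns whose indices are congruent modulo a large constant $k_0$. In each, choose a bad point $\zeta_i$ and a corresponding $G_i$. Put $y_i=x(\zeta_i)\in I_i$ and $F_i(t)=e^{-\Psi(y_i)/2}G_i((t+y_i)/2)$. Then
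\[
e^{-\Psi(t)/2}\re F_i(t)=e^{-B(t,y_i)/2}\cos\bigl((t-y_i)\im\zeta_i/2\bigr)+\mathrm{err}_i(t),
\]
where, by \eqref{eps},
\[
|\mathrm{err}_i(t)|\le\eta\,e^{-\Gamma(t,y_i)/2+\varepsilon\rho(t,y_i)}\lesssim\eta\,e^{-\varepsilon\rho(t,y_i)}.
\]
The amplitude $e^{-B(t,y_i)/2}$ is at least $c$ on $I_i$, and at most $Ce^{-\varepsilon\rho(t,y_i)}$ everywhere. Fix $k_0$ large and $\eta$ small. For any choice of signs, $F=\sum_i\pm\re F_i$ then has the sign of its $i$th main term at each point of $I_i$ where the cosine equals $\pm1$.

In $I_i$, this gives at least $\max\{1,\lfloor|I_i||\im\zeta_i|/(2\pi)\rfloor\}$ points at which $F$ alternates in sign. Choose the signs so that the alternation continues from each interval to the next. The function $t\mapsto F(2t)$ lies in $\mathcal P(\mathbb R)$, and thus has fewer than $rK$ real zeros (P\'olya and Szeg\H{o}, 1976, Part V, Problem 75). Hence $\sum_i(1+|I_i||\im\zeta_i|)\lesssim K$. Taking suprema and summing over the residue classes proves \eqref{count}.

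\emph{Step 2: the resolvent at good points.} For $z\notin\{b_1,\dots,b_K\}$, let $U_z\in\mathcal P(V)$ be the unique solution of $U_z'-zU_z=P$. For any $y\in(0,1)$,
\begin{equation}\label{duhamel}
U_z(t)=U_z(y)e^{z(t-y)}+Y_{z,y}(t),\qquad Y_{z,y}(t)=\int_y^te^{z(t-u)}P(u)\,du .
\end{equation}
With $x=x(z)$, we claim that
\begin{equation}\label{volterra}
\|Y_{z,y}\|_{(y)}\le\bigl[Ch(x)+|y-x|e^{B(y,x)}\bigr]\|P\|_{(y)} .
\end{equation}
It suffices to bound the integral of $e^{B(u,x)-B(t,x)}$ over $u$ between $y$ and $t$. If $u$ lies between $x$ and $t$, convexity and \eqref{geom} give
\[
B(t,x)-B(u,x)\ge B(t,x)\frac{|t-u|}{|t-x|}\ge c\,\frac{|t-u|}{h(x)}-1 .
\]
Otherwise, $u$ lies between $y$ and $x$, and $B(u,x)\le B(y,x)$. This proves \eqref{volterra}.

When estimating a value of $U_z$, we may compose with a linear functional and assume that $V=\mathbb C$. If $\zeta$ is good and $x=x(\zeta)$, then \eqref{duhamel} gives $\eta|U_\zeta(x)|e^{-\Psi(x)}\le\|Y_{\zeta,x}\|_{(x)}$. Therefore,
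\begin{equation}\label{good}
|U_\zeta(x)|\lesssim h(x)e^{\Psi(x)}\|P\|_{(x)} .
\end{equation}

\emph{Step 3: the resolvent at high points.} Write $\zeta=\lambda+\mathrm i\xi$, $x=x(\zeta)$ and $H(\zeta)=|\xi|h(x)$. Let $H_0\ge e$ be a large constant. If $H(\zeta)>H_0$, put $\delta=\log H(\zeta)$, and define $R>0$ and $J=J(\zeta)$ by
\[
J=\{t:|\Psi'(t)-\lambda|\le R\},\qquad R|J|=\delta .
\]
On $J\times J$ we have $B\le2\delta$. By \eqref{geom}, $J$ has $\rho$-diameter $\lesssim\delta$, and $|J|\lesssim\delta h(x)$. Since $\int_Jh^{-2}=2R$, we have $\min_Jh\le|J|$, and so $\max_Jh\le2L|J|$. Thus $R\le2L\delta/h(x)<|\xi|$ if $H_0$ is large. Also, $R$ is at least twice the width of a column containing $\zeta$. Otherwise $J$ would lie within seven consecutive intervals $I_i$, and $\delta$ would be bounded.

Call $\zeta$ \emph{low} if $H(\zeta)\le H_0$, or if $w\ge|\xi|$ on at least half of $J(\zeta)$. Otherwise call it \emph{high}. We claim that high points satisfy
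\begin{equation}\label{high}
|U_\zeta(x)|\lesssim H(\zeta)^Ch(x)e^{\Psi(x)}\|P\|_{(x)} .
\end{equation}

The points $t\in J$ with $|\Psi'(t)-\lambda|>R-1/(16L^2|J|)$ occupy at most half of $J$, because $dt=h^2\,d\Psi'$. We can therefore find $y\in J$ such that $w(y)<|\xi|$ and
\[
\theta:=R-|\mu-\lambda|\gtrsim1/|J|,\qquad\text{where }\mu=\Psi'(y).
\]
The point $\zeta'=\mu+\mathrm i\xi$ is good. On the disc $|z-\zeta|\le R$, which avoids the real axis, consider
\[
u(z)=\log\inf_{G\in\mathcal P(\mathbb C)}\bigl\|e^{\Psi(y)+z(\cdot-y)}-G\bigr\|_{(y)} .
\]
This is the logarithm of a quotient norm of a holomorphic function, and so it is subharmonic. We have $u(\zeta')\ge\log\eta$. Taking $G=0$ gives
\[
u(z)\le\sup_t\bigl[(\re z-\mu)(t-y)-B(t,y)\bigr]\le|J|\,|\re z-\mu|=:g(z),
\]
since the supremum is attained at $x(z)\in J$.

Let $\omega$ be the harmonic measure on the boundary circle, seen from $\zeta'$. It is at least $\theta/(2R)$ times the uniform probability measure. If $\mu\ge\lambda$, then $|\re z-\mu|\le\theta+\lambda+R-\re z$ on the disc. The right-hand side is harmonic and equals $2\theta$ at $\zeta'$. The case $\mu<\lambda$ is symmetric, and so $\int g\,d\omega\le2\theta|J|$. As $g$ and $g-u$ are nonnegative, the uniform mean of $-u$ over the circle is at most
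\[
\frac{2R}\theta\int(g-u)\,d\omega\le\frac{2R}\theta\Bigl(2\theta|J|+\log\frac1\eta\Bigr)\lesssim\delta .
\]
By \eqref{duhamel} and \eqref{volterra}, on the disc,
\[
|U_z(y)|e^{-\Psi(y)}\lesssim e^{-u(z)}|J|e^{2\delta}\|P\|_{(y)} .
\]
Since $\log|U_z(y)|$ is subharmonic there, averaging over the circle gives $|U_\zeta(y)|e^{-\Psi(y)}\le|J|e^{C\delta}\|P\|_{(y)}$. Finally, evaluate \eqref{duhamel} at $z=\zeta$ and $t=x$, and use \eqref{volterra}. The bounds on $B$, $\rho$ and $|J|$ show that this costs only a further factor $e^{C\delta}$. This proves \eqref{high}.

\emph{Step 4: a representation of $P$.} For an active column $i$, let $\xi_i$ be the supremum of $|\im\zeta|$ over its low points. It is finite by \eqref{count}, and $H_i:=\xi_ih_i\ge H_0$. Let $\Omega_i$ be the part of the column where $|\im\zeta|\le2\xi_i$, and let $\Omega$ be the union of these finitely many rectangles.

Every $b_k$ is interior to $\Omega$, and so $P=-(2\pi\mathrm i)^{-1}\oint_{\partial\Omega}U_\zeta\,d\zeta$. Insert \eqref{duhamel} with $y=x=x(\zeta)$, and apply Green's theorem to the second term. Since $\partial x/\partial\bar\zeta=h(x)^2/2$, we obtain
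\[
P(t)=-\frac1{2\pi\mathrm i}\oint_{\partial\Omega}e^{\zeta(t-x)}U_\zeta(x)\,d\zeta
+\frac1{2\pi}\iint_\Omega e^{\zeta(t-x)}P(x)h(x)^2\,d\lambda\,d\xi .
\]
Each point of $\partial\Omega$ is high, or else lies in an inactive column and is good. The rectangle $\Omega_i$ has perimeter $\lesssim H_i/h_i$ and area $\lesssim H_i/h_i^2$. By \eqref{good} and \eqref{high}, there is thus a constant $C_1$ such that
\begin{equation}\label{rep}
P=\sum_{i\text{ active}}\int_{\Omega_i}\phi_\zeta\,d\gamma_i(\zeta),
\end{equation}
where $\gamma_i$ is a vector measure of total variation $\lesssim H_i^{C_1}\|P\|_{(x_i)}$.

\emph{Step 5: local estimates.} Fix $j$ and let $\|P\|_{(x_j)}\le1$. Write \eqref{rep} as $P_j=\sum_i\Phi_i$, and put $B_{ij}=\min\{B(t,y):t\in I_j^*,\ y\in I_i\}$. By \eqref{geom},
\[
\Xi_{ij}:=h_j\sup_{\zeta\in\Omega_i}|\zeta-\lambda_j|\lesssim1+B_{ij}+\xi_ih_j\lesssim H_i(1+B_{ij}).
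\]
The integrand of $\Phi_i$ is a multiple of $e^{(\zeta-\lambda_j)t}$, with modulus $\lesssim e^{-B_{ij}}$ on $I_j^*$. Since $\|P\|_{(x_i)}\le e^{\varepsilon|i-j|}$, \eqref{eps} gives
\begin{equation}\label{atoms}
h_j^l\sup_{I_j^*}|\Phi_i^{(l)}|\le C\,H_i^{C_1}e^{-\varepsilon|i-j|-B_{ij}/2}\,\Xi_{ij}^l
\end{equation}
for all $l\ge0$, with $C$ independent of $l$.

Say that an active column $i$ is \emph{near} $j$ if $H_i>4H_0$ and $B_{ij}\le4(C_1+A)\log H_i$. With an empty maximum read as zero, define
\[
N_j=\max_{i\text{ near }j}(\xi_ih_j+\log H_i),\qquad
\nu_j=N_j+\sum_{i\text{ active}}e^{-\varepsilon|i-j|}.
\]
For columns that are not near $j$, and for $l\le A$, the right-hand side of \eqref{atoms} is $\lesssim e^{-\varepsilon|i-j|}$. If $\nu_j<1$, no column is near $j$, and (a) follows.

In general, Jackson's theorem approximates the sum over the columns that are not near $j$ to within $CD^{-A}$. The sum $\Phi$ over the near columns satisfies $h_j^l|\Phi^{(l)}|\le e^{CN_j}(CN_j)^l$ on $I_j^*$, for all $l$. Its Taylor polynomial of degree $D\ge C'(1+N_j)$ thus has error at most $2^{-D}$. This proves (b).

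\emph{Step 6: summation.} By \eqref{count}, it remains to show that $\sum_jN_j\lesssim K$. Put $\xi_j^*=\max_{i\text{ near }j}\xi_i$.

Let $i$ be near $j$, and choose a low point $\zeta$ in column $i$ with $|\im\zeta|>\xi_i/2$. Then $H(\zeta)>H_0$, so $w>\xi_i/2$ on at least half of $J=J(\zeta)$. Also $\delta\asymp\log H_i$, so there are $t\in I_j^*$ and $y\in I_i$ with $B(t,y)\lesssim\delta$. Because $R$ is at least twice the width of column $i$, we have $y\in J$, and $|\Psi'-\Psi'(y)|\ge R/2$ outside $J$. The distance from $t$ to $J$ is therefore $\lesssim\delta/R=|J|$. The Lipschitz property gives $h_j\lesssim|J|$. Hence $I_j\cup J$ lies in an interval of length $\lesssim|J|$.

It follows that, if $\xi_j^*>a>0$, then the uncentered maximal function of $\mathbf 1_{\{w>a/2\}}$ is at least $c$ on $I_j$. The Hardy--Littlewood weak-type inequality gives
\[
\sum_{j:\,\xi_j^*>a}|I_j|\lesssim|\{w>a/2\}| .
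\]
Integrating over $a$ and using \eqref{count}, we obtain $\sum_j\xi_j^*h_j\lesssim K$.

Finally, by \eqref{geom}, column $i$ is near at most $C\log H_i$ indices. If it is near any index, then it is near $i$ itself, and so $H_i\le\xi_i^*h_i$. The logarithmic terms in $\sum_jN_j$ are thus bounded by a constant times
\[
\sum_{i:\,H_i>4H_0}\log^2H_i\lesssim\sum_i\xi_i^*h_i\lesssim K .
\]

\subsection{Proof of Lemma \ref{l3}}

Take $I=[-1,1]$, and let $J_i=[\cos(i\pi/D),\cos((i-1)\pi/D)]$ for $1\le i\le D$. Write $\langle i,l\rangle=1+|i-l|$, so that $|J_i|\lesssim\langle i,l\rangle|J_l|$. Put $a_i=\max_{J_i}|q^{(r)}|$ and $k=3r+3$. Let $n_l$ be the number of pieces of $S$ on $J_l$.

Given $i$, let $l$ maximize $a_l\langle i,l\rangle^{-k}$. Then $a_i\le a_l\langle i,l\rangle^{-k}$, and $a_j\le a_l\langle j,l\rangle^k$ for every $j$. Choose $\theta_0\in[0,\pi]$ with $\cos\theta_0\in J_l$, and a functional $\varphi$ of norm one, such that $\varphi(q^{(r)}(\cos\theta_0))=a_l$. The trigonometric polynomial
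\[
\varphi\bigl(q^{(r)}(\cos\theta)\bigr)\left[\frac{\sin(D(\theta-\theta_0)/2)}{D\sin((\theta-\theta_0)/2)}\right]^{2k}
\]
has degree $\lesssim D$ and supremum norm $\lesssim a_l$. By Bernstein's inequality, it is at least $a_l/2$ for $|\theta-\theta_0|\le c/D$. Hence $\varphi(q^{(r)})\ge a_l/2$ on a subinterval of $J_l$ of length $\gtrsim|J_l|$. Applying \eqref{low} on each piece of $S$ in this subinterval, and then H\"older's inequality, gives
\[
\|q-S\|_{\Lp(J_l)}\gtrsim a_l|J_l|^{r+1/p}n_l^{-r}.
\]

Divide $J_i$ into $M_i=\lceil M\sum_jn_j\langle i,j\rangle^{-2}\rceil$ equal parts, so that $\sum_iM_i\lesssim M(D+n)$. Let $S'$ be a Taylor polynomial of $q$, of degree less than $r$, on each part. Then
\[
\|q-S'\|_{\Lp(J_i)}\lesssim a_i|J_i|^{r+1/p}M_i^{-r}\lesssim M^{-r}\langle i,l\rangle^{-2}\|q-S\|_{\Lp(J_l)} .
\]
Summing the $p$th powers over $i$ completes the proof.

\subsection{Proof of Lemma \ref{l4}}

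For (a), take $I=[0,1]$ and put $v=\tanh(\eta x/2)\in[0,\eta/2]$. Substitute $x=(2/\eta)\operatorname{artanh}v$ into $q(x)-q(0)$, and truncate the power series in $v$ at degree $N-1$. The retained coefficients have norm at most $C_Na\eta^{1-r}$, and the remainder has norm at most $C_Na\eta^{N+1-r}$. The functions
\[
\binom{N-1}k\Bigl(\frac{1+v}2\Bigr)^k\Bigl(\frac{1-v}2\Bigr)^{N-1-k}
=\binom{N-1}k\frac{e^{k\eta x}}{(1+e^{\eta x})^{N-1}},\qquad0\le k<N,
\]
are soft-max gates. They sum to one and form a basis of the polynomials in $v$ of degree less than $N$. Expansion in this basis gives the experts. The last assertion follows with $\eta=a^{1/r}$, the case $a=0$ being trivial.

For (b), choose affine functions $\ell_i$ such that $\ell_i$ is strictly the largest in the interior of the $i$th interval. Add $T\ell_i$ to every gate exponent of the $i$th model, and pool all of the experts in one model. As $T\to\infty$, this model converges boundedly to the given function away from the knots. Dominated convergence finishes the proof.

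\section{Summary and conclusions}

For univariate inputs and $1\le p<\infty$, we have shown that soft-max gated MoE models and free-knot splines have the same approximation classes at every algebraic rate below the order of the splines. Unrestricted gates therefore adapt to jumps and cusps as well as free knots do, and no choice of parameters attains such a rate on a larger class. For mean functions, Corollary \ref{c1}(a) also shows that constant experts have no saturation order, and that polynomial experts of any fixed degree give the same Besov classes.

The equivalences concern univariate inputs. For $d\ge2$, we have proved only the necessary condition of Corollary \ref{c2}. Theorem \ref{t3} counts experts that are arbitrary PDFs, so it does not include the cost of replacing them by location-scale mixtures. That cost is included in Corollary \ref{c1}(b), and the necessary conditions hold for location-scale experts without change. Theorem \ref{t3}(c) identifies the exponent of the rate, but does not decide whether that exponent is attained.

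By Lemma 1 of Nguyen et al.\ (2021), all of the results also hold for Gaussian gates with a common covariance. They do not cover Gaussian gates with unequal covariances, or the uniform norm in the input.

\section*{List of abbreviations}
\begin{description}
\item[MoE] Mixture of experts
\item[PDF] Probability density function
\end{description}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Borwein, P. and Erd\'elyi, T. (1996). A sharp Bernstein-type inequality for exponential sums. \emph{J. Reine Angew. Math.}, 476, 127--141.
\item Bubeck, S. and Eldan, R. (2019). The entropic barrier: exponential families, log-concave geometry, and self-concordance. \emph{Math. Oper. Res.}, 44, 264--276.
\item DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.
\item DeVore, R. A. and Popov, V. A. (1988). Interpolation spaces and non-linear approximation. In \emph{Function Spaces and Applications}, Lecture Notes in Math. 1302, 191--205.
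\item He, S., Yang, B., Hu, J., Gao, Z., and Yang, Y. (2026). Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501.
\item Jacobs, R. A., Jordan, M. I., Nowlan, S. J., and Hinton, G. E. (1991). Adaptive mixtures of local experts. \emph{Neural Comput.}, 3, 79--87.
\item Jiang, W. and Tanner, M. A. (1999). On the approximation rate of hierarchical mixtures-of-experts for generalized linear models. \emph{Neural Comput.}, 11, 1183--1198.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 307--358.
\item Mendes, E. F. and Jiang, W. (2012). On convergence rates of mixtures of polynomial experts. \emph{Neural Comput.}, 24, 3025--3051.
\item Nguyen, H. D., Nguyen, T., Chamroukhi, F., and McLachlan, G. J. (2021). Approximations of conditional probability density functions in Lebesgue spaces via mixture of experts models. \emph{J. Stat. Distrib. Appl.}, 8, 13. arXiv:2012.02385.
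\item Norets, A. (2010). Approximation of conditional densities by smooth mixtures of regressions. \emph{Ann. Statist.}, 38, 1733--1766.
\item Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. \emph{Econometric Theory}, 33, 980--1012.
\item Peetre, J. (1975). On spaces of Triebel--Lizorkin type. \emph{Ark. Mat.}, 13, 123--130.
\item Pekarskii, A. A. (1986). Classes of analytic functions determined by best rational approximations in $H_p$. \emph{Math. USSR Sb.}, 55, 1--18.
\item Peller, V. V. (1980). Hankel operators of class $\mathfrak S_p$ and their applications. \emph{Mat. Sb.}, 113, 538--581.
\item Petrushev, P. P. (1988). Direct and converse theorems for spline and rational approximation and Besov spaces. In \emph{Function Spaces and Applications}, Lecture Notes in Math. 1302, 363--377.
\item P\'olya, G. and Szeg\H{o}, G. (1976). \emph{Problems and Theorems in Analysis II}. Springer.
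\item Zeevi, A. J., Meir, R., and Maiorov, V. (1998). Error bounds for functional approximation and estimation using mixtures of experts. \emph{IEEE Trans. Inform. Theory}, 44, 1010--1025.
\end{list}

\end{document}
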